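# A Short Proof of the Convergence Rate of the Smoothing Proximal Gradient Method

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the smoothing proximal gradient method of Chen, Lin, Kim, Carbonell and Xing for regression with non-separable sparsity penalties. Their main theorem bounds the number of iterations needed for accuracy $\epsilon$ by an explicit quantity of order $1/\epsilon$. The usual proofs of such bounds first show that the smoothed penalty has a Lipschitz gradient and then apply the theory of accelerated methods. We give a proof that never differentiates the smoothed penalty and quotes no auxiliary theorem. It uses one affine function, read off from the iteration, and one telescoping sum. It applies to the original algorithm, gives the original constant, and covers every iterate beyond the stated count.

## 1 Introduction

Penalties such as the overlapping group lasso and the graph-guided fused lasso couple the regression coefficients, so their proximal operators have no closed form in general. Chen et al. [4, 5] handle them by applying Nesterov's smoothing [9] to the coupled penalty, keeping the $\ell_1$ penalty intact, and running an accelerated proximal gradient method (FISTA) [2, 13]. Their main result, Theorem 2 of [4], is an explicit $O(1/\epsilon)$ bound on the number of iterations.

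The argument in [4] is brief because it rests on two substantial results. The first is that the smoothed penalty is differentiable with a Lipschitz gradient. This is obtained from a theorem on Fenchel conjugates, Danskin's theorem, and an estimate of Nesterov. The second is the convergence theorem for FISTA, which in turn needs the descent lemma for functions with Lipschitz gradient. The other analyses we know, reviewed in Section 4, also pass through the smoothness theorem.

In this paper, we work directly with the two small optimization problems solved in each iteration. Their optimality conditions supply an affine function that lies below the smoothed objective and nearly meets it at the new iterate. The classical telescoping argument needs nothing more. The resulting proof has the following features.

(a) It uses no conjugate functions, Danskin's theorem, Lipschitz estimate or descent lemma.

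(b) It does not quote the rate of FISTA. The acceleration argument is written out in full.

(c) It never considers a minimizer of the smoothed problem. The quantity it tracks is an upper bound on the true error, which also settles a sign issue in the usual reduction (Remark 3).

(d) It applies unchanged to smooth convex losses and to multi-task regression.

## 2 Preliminary

We first fix the problem and the algorithm. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. Given $X\in\mathbb R^{N\times J}$, $y\in\mathbb R^N$ and $\lambda\ge0$, the problem is

$$
\min_{\beta\in\mathbb R^J} f(\beta)\equiv g(\beta)+\Omega(\beta)+\lambda\|\beta\|_1,\qquad g(\beta)=\tfrac12\|y-X\beta\|^2,\qquad \Omega(\beta)=\max_{\alpha\in\mathcal Q}\alpha^TC\beta. \tag{1}
$$

Here $C$ is a matrix and $\mathcal Q$ is a nonempty compact convex set. Put $D=\max_{\alpha\in\mathcal Q}\frac12\|\alpha\|^2$. Both examples of [4] have this form.

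**Overlapping Group Lasso Penalty.** The vector $C\beta$ stacks the weighted subvectors of $\beta$ indexed by a family of groups $\mathcal G$. The set $\mathcal Q$ is a product of Euclidean unit balls, and $D=|\mathcal G|/2$.

**Graph-guided Fusion Penalty.** The matrix $C$ is a signed, weighted incidence matrix of a graph with edge set $E$. The set $\mathcal Q$ is $[-1,1]^{|E|}$, and $D=|E|/2$.

For an accuracy $\epsilon>0$, set

$$
\mu=\frac{\epsilon}{2D},\qquad L=\lambda_{\max}(X^TX)+\frac{\|C\|^2}{\mu}.
$$

As the algorithm requires, we assume $D>0$ and $L>0$. Define

$$
\psi(\beta,\alpha)=\alpha^TC\beta-\frac\mu2\|\alpha\|^2,\qquad \widetilde f(\beta)=g(\beta)+\max_{\alpha\in\mathcal Q}\psi(\beta,\alpha)+\lambda\|\beta\|_1 .
$$

Since $0\le\frac\mu2\|\alpha\|^2\le\frac\epsilon2$ on $\mathcal Q$, we have

$$
\widetilde f\le f\le\widetilde f+\frac\epsilon2. \tag{2}
$$

---

**Algorithm 1** Smoothing Proximal Gradient Method [4]

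Start from $w^0=\beta^0$. For $t=0,1,2,\dots$:

1. Compute $\alpha^t=\arg\max_{\alpha\in\mathcal Q}\psi(w^t,\alpha)$ and $p^t=\nabla g(w^t)+C^T\alpha^t$.
2. Compute $\beta^{t+1}=\arg\min_\beta\ \langle p^t,\beta\rangle+\frac L2\|\beta-w^t\|^2+\lambda\|\beta\|_1$.
3. Set $w^{t+1}=\beta^{t+1}+\frac{t}{t+3}(\beta^{t+1}-\beta^t)$.

---

These are exactly the iterates of [4]. We have only dropped additive constants in Step 2 and substituted $\theta_t=\frac2{t+2}$ into their momentum coefficient $\frac{1-\theta_t}{\theta_t}\theta_{t+1}$.

## 3 Analysis of the Smoothing Proximal Gradient Method

This section contains the whole proof. We write $\delta^t=\beta^{t+1}-w^t$ for the step taken in iteration $t$.

### 3.1 Reformulation of the Iteration

We record the optimality conditions of Steps 1 and 2. In Step 1, the quadratic $\psi(w^t,\cdot)$ has a nonpositive derivative at its maximizer $\alpha^t$ along every segment in $\mathcal Q$. That is,

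$$
\langle\alpha-\alpha^t,\ Cw^t-\mu\alpha^t\rangle\le0\qquad\text{for all }\alpha\in\mathcal Q. \tag{3}
$$

In Step 2, let $s^t=-(p^t+L\delta^t)$ be the negative gradient of the quadratic part at $\beta^{t+1}$. Optimality in coordinate $j$ gives $s^t_j=\lambda\,\mathrm{sign}(\beta^{t+1}_j)$ if $\beta_j^{t+1}\ne0$, and $|s_j^t|\le\lambda$ otherwise. Hence

$$
\langle s^t,\beta\rangle\le\lambda\|\beta\|_1\quad\text{for all }\beta,\text{ with equality at }\beta=\beta^{t+1}. \tag{4}
$$

### 3.2 Affine Approximation of the Objective

Freezing $\alpha^t$ and $s^t$ makes both penalties affine in $\beta$. This gives the following estimate for one iteration.

**Proposition 1.** *For every $t\ge0$ and $u\in\mathbb R^J$,*

$$
\widetilde f(\beta^{t+1})\le\widetilde f(u)-L\langle\delta^t,w^t-u\rangle-\frac L2\|\delta^t\|^2. \tag{5}
$$

*Proof.* Consider the affine function

$$
\ell(\beta)=\big[g(w^t)+\langle\nabla g(w^t),\beta-w^t\rangle\big]+\psi(\beta,\alpha^t)+\langle s^t,\beta\rangle,
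$$

whose slope is $p^t+s^t=-L\delta^t$. The bracket equals $g(\beta)-\frac12\|X(\beta-w^t)\|^2$. Together with (4), this shows that $\ell\le\widetilde f$ term by term.

At $\beta^{t+1}$, the gap in the first term is $\frac12\|X\delta^t\|^2$, and the gap in the third is zero. For the second, take any $\alpha\in\mathcal Q$ and put $r=\alpha-\alpha^t$. By (3) and completing the square,

$$
\psi(\beta^{t+1},\alpha)-\psi(\beta^{t+1},\alpha^t)=\langle r,Cw^t-\mu\alpha^t\rangle+\langle r,C\delta^t\rangle-\frac\mu2\|r\|^2\le\frac{\|C\delta^t\|^2}{2\mu}.
$$

The three gaps therefore total at most $\frac L2\|\delta^t\|^2$, so

$$
\widetilde f(\beta^{t+1})\le\ell(\beta^{t+1})+\frac L2\|\delta^t\|^2=\ell(u)-L\langle\delta^t,\ w^t+\delta^t-u\rangle+\frac L2\|\delta^t\|^2 .
$$

Since $\ell(u)\le\widetilde f(u)$, this gives (5). ∎

### 3.3 Convergence Rate

We now prove the main theorem of [4]. An iteration bound can refer to all sufficiently late iterates or to the first accurate one, and we prove both versions.

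**Theorem 1** (Theorem 2 of [4]). *Let $\beta^*$ minimize $f$, let $\beta^t$ be generated by Algorithm 1, and put*

$$
T=\sqrt{\frac{4\|\beta^*-\beta^0\|^2}{\epsilon}\left(\lambda_{\max}(X^TX)+\frac{2D\|C\|^2}{\epsilon}\right)}.
$$

*Then $f(\beta^t)-f(\beta^*)\le\epsilon$ for every integer $t\ge T$. If $T\ge1$, this accuracy is also attained at some $t\le T$.*

*Proof.* Define

$$
e_t=\widetilde f(\beta^t)+\frac\epsilon2-f(\beta^*),\qquad z^t=t(w^t-\beta^t)+2(w^t-\beta^*).
$$

By (2), $e_t\ge f(\beta^t)-f(\beta^*)\ge0$, so it suffices to bound $e_t$. By Step 3,

$$
z^{t+1}=(t+2)\beta^{t+1}-t\beta^t-2\beta^*=z^t+(t+2)\delta^t .
$$

Add $t$ times (5) at $u=\beta^t$ to twice (5) at $u=\beta^*$. Since $\widetilde f(\beta^*)\le f(\beta^*)$, we get

$$
(t+2)e_{t+1}\le t\,e_t+\epsilon-L\langle\delta^t,z^t\rangle-\frac L2(t+2)\|\delta^t\|^2 .
$$

Multiplying by $t+2$ turns the last two terms into a difference of squares:

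$$
(t+2)^2e_{t+1}\le t(t+2)e_t+(t+2)\epsilon+\frac L2\|z^t\|^2-\frac L2\|z^{t+1}\|^2 .
$$

Now $(t+2)^2=(t+1)(t+3)+1$ and $\frac L2\|z^0\|^2=2L\|\beta^0-\beta^*\|^2=\frac\epsilon2T^2$. Summing over the first $t\ge1$ iterations therefore gives

$$
t(t+2)\,e_t+\sum_{k=1}^te_k\ \le\ \frac\epsilon2\big(T^2+t(t+3)\big). \tag{6}
$$

If $t\ge T$, the right side is at most $\epsilon\,t(t+2)$. The sum on the left is nonnegative, so $e_t\le\epsilon$. In the remaining case $t=T=0$, we have $\beta^0=\beta^*$.

If $T\ge1$, take $t=\lfloor T\rfloor$. Then $T^2<(t+1)^2\le t(t+3)$, so the right side of (6) is at most $\epsilon\,t(t+3)$. The weights on the left total $t(t+3)$, so $e_k\le\epsilon$ for some $k\le t$. ∎

**Remark 1.** *The condition $T\ge1$ in the last assertion is necessary. Take $N=J=1$, $X=C=1$, $y=0$, $\mathcal Q=[-1,1]$, $\epsilon=1$, $\lambda=4$ and $\beta^0=\frac14$. Then $\beta^*=0$ and $T=1/\sqrt2$, but $f(\beta^0)-f(\beta^*)>1$.*

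**Remark 2.** *The loss enters the proof only through*

$$
0\le g(\beta)-g(w)-\langle\nabla g(w),\beta-w\rangle\le\frac{L_g}2\|\beta-w\|^2,
$$

*with $L_g=\lambda_{\max}(X^TX)$. The theorem thus holds for any loss with this property, such as the logistic loss, with its own constant $L_g$ in $L$ and $T$.*

### 3.4 Summary and Discussions

The proof draws on two bodies of earlier work. The first is the analysis of accelerated methods. For functions with Lipschitz gradient, (5) is the one-step inequality of Beck and Teboulle [2], who also use a subgradient such as $s^t$ at the new iterate. The weighted combination of two copies of (5) and the sequence $z^t$ are the standard potential argument [2, 13, 11]. We claim no novelty for these.

The second is smoothing. The function $\widetilde f$ and the bound (2) come from Nesterov [9]. The square completed in Proposition 1 is the familiar calculation behind the duality of strong convexity and smoothness. The view that a first-order method needs only an affine lower bound with a quadratic error is developed by Devolder, Glineur and Nesterov [7], with smoothed max-type functions among their examples.

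Our contribution is to shorten the route from these ideas to the theorem. The usual route proves that the smoothed penalty is differentiable, identifies its gradient, bounds the variation of that gradient, and integrates to recover an inequality between function values. In Proposition 1, a single line replaces all four steps. The separate appeal to a convergence theorem for the smoothed problem also disappears, and with it the following difficulty.

**Remark 3.** *The FISTA theorem in [2] is stated for a minimizer of the function being optimized, and for a slightly different momentum sequence. Its usual adaptation to $\theta_t=\frac2{t+2}$ discards a sum of objective gaps because they are nonnegative. But $\beta^*$ minimizes $f$, and the gaps $\widetilde f(\beta^k)-\widetilde f(\beta^*)$ can be negative. For example, take $N=J=1$, $X=y=C=1$, $\mathcal Q=[-1,1]$, $\epsilon=1$, $\lambda=0$ and $\beta^0=\beta^*=0$. Then $\beta^1=\frac12$ and $\widetilde f(\beta^1)-\widetilde f(\beta^*)=-\frac14$. The terms $e_k$ discarded in (6) are always nonnegative, so no further argument is needed.*

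## 4 Related Analyses of First-order Methods

Smoothing followed by acceleration has been analyzed many times. Beck and Teboulle [3] give a general framework that combines a smooth approximation with any fast first-order method. Orabona, Argyriou and Srebro [10] and Tran-Dinh [12] let the smoothing parameter vary and, as we do, run the potential argument against a solution of the original problem. These two proofs are the closest to ours. They use other momentum sequences, and part of their length reflects their more general aims.

Table 1 lists the prior results each analysis relies on. Recent expositions keep the same two components: see [8, Section 10.2] for smoothing and [6, Section 8.2] for the accelerated proximal gradient method.

Table 1: Results used as ingredients by different analyses.

| Analysis | Lipschitz gradient of the smoothed penalty | Further ingredients |
|---|---|---|
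| Chen et al. [4] | From conjugacy, Danskin's theorem and [9] | Convergence theorem for FISTA |
| Beck and Teboulle [3] | Required of the approximation | Convergence rate of a fast method |
| Orabona et al. [10] | Quoted for the Moreau envelope (Lemma 2.1) | Descent lemma; quadratic growth under strong convexity (Lemmas 3.4 and 3.5) |
| Tran-Dinh [12] | Quoted (Lemma 1) | Two-sided bounds derived from smoothness (Lemma 1) |
| This paper | Not used | Optimality conditions (3) and (4) |

FISTA bounds against a point that is not a minimizer are studied by Bauschke, Bui and Wang [1, Theorem 5.5]. Their estimate has a correction term proportional to the suboptimality of that point. In our setting, the shift by $\epsilon/2$ in $e_t$ accounts for this effect without changing the constant of [4].

## 5 Multi-task Extension

The multi-task problem of [4] has a coefficient matrix $B\in\mathbb R^{J\times K}$ and objective

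$$
\tfrac12\|Y-XB\|_F^2+\max_{A\in\mathcal Q}\langle CB^T,A\rangle+\lambda\|B\|_1,
$$

where the inner product is the Frobenius one and $\|\cdot\|_1$ is entrywise.

After vectorization, this is an instance of (1). The map $B\mapsto XB$ applies $X$ to each column of $B$, so its operator norm is $\|X\|$. The map $B\mapsto CB^T$ applies $C$ to each row, so its operator norm is $\|C\|$. Theorem 1 therefore holds with $\|B^*-B^0\|_F$ in place of $\|\beta^*-\beta^0\|$ and with $D=\max_{A\in\mathcal Q}\frac12\|A\|_F^2$.

## 6 Conclusions

We have proved the iteration bound of the smoothing proximal gradient method, with its original constant, from the optimality conditions of its two subproblems. These conditions yield an affine lower bound, and one telescoping sum converts that bound into the rate. The differentiability of the smoothed penalty motivates the algorithm, but its convergence proof does not need it.
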